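# Measure Compact Models and Consistency on Fine Grids without Semicontinuity

Claude

*Autonomous unpublished manuscript*

Peskir's consistency theorem concerns identifiable models that have an integrable upper envelope, are conditionally compact in a control measure, and are upper semicontinuous. For σ-finite control measures dominating the reference measure, we show that semicontinuity may be dropped, at some or all points, for approximating maximums that take values in non-random sets of $M_n$ points with $\Lambda^*(M_n)=o(n)$. Here $\Lambda(M)$ is the sum of the first $M$ packing radii of the model in measure, and $\Lambda^*(M)$ is the number of iterations of $\Lambda$ needed to bring $M$ down to one. For every prescribed sequence of radii, this condition is also necessary for consistency to hold in all such models. For Hölder continuous models on a cube it permits $e^{o(n)}$ binary digits, whereas the classical union bound permits $o(n)$ digits. This is again optimal when the dimension exceeds the Hölder exponent.

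*AMS subject classifications.* Primary 62F12, 60F15. Secondary 28A20, 41A46, 62G20.

*Key words and phrases:* Consistency, approximating maximum, control measure, convergence in measure, packing radius, sieve, spanning tree, chaining.

## 1. Packing radii and measure compact models

Let $(T,\rho)$ be a pseudometric space of diameter at most $1/2$. A sequence $1/2\ge\delta_1\ge\delta_2\ge\dots>0$ tending to zero will be called a *gauge*. It is a gauge *for $T$* if, for each $j\ge1$, among any $j+1$ points of $T$ there are two at distance at most $\delta_j$. Thus $T$ has a gauge if and only if it is totally bounded, and a gauge for $T$ is a gauge for all its subsets. For $0\le x\le\infty$ put

$$\Lambda(x)=\int_0^x\delta_{\lceil t\rceil}\,dt,\qquad \Lambda^*(x)=\inf\{\,i\ge0\mid\Lambda^i(x)\le1\,\},\tag{1.1}$$

where $\Lambda^i$ is the $i$-th iterate of $\Lambda$. The function $\Lambda$ is increasing and concave, with $\Lambda(x)\le x/2$ and $\Lambda(x)=o(x)$. Hence $\Lambda^*$ is non-decreasing and

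$$\Lambda^*(x)=o(\log x)\quad\text{as }x\to\infty.\tag{1.2}$$

We have $\Lambda^*(\infty)<\infty$ if and only if $\sum\delta_j<\infty$. Some typical cases follow, with $\log^*$ denoting the iterated logarithm.

| Gauge | Order of $\Lambda^*(M)$ | Meaning of $\Lambda^*(M_n)=o(n)$ |
|---|---|---|
| $\sum\delta_j<\infty$ | $1$ | no restriction |
| $\delta_j\asymp1/j$ | $\log^*M$ | $\log^*M_n=o(n)$ |
| $\delta_j\asymp j^{-1/D}$, $D>1$ | $\log\log M$ | $\log\log M_n=o(n)$ |
| $\log(1/\delta_j)\asymp(\log j)^{1/q}$, $q>1$ | $(\log M)^{1-1/q}$ | $\log M_n=o(n^{q/(q-1)})$ |
| $\delta_j\asymp(\log j)^{-1/p}$, $p>0$ | $\log M/\log\log M$ | $\log M_n=o(n\log n)$ |

In the second and third rows $\Lambda(x)$ has order $\log x$ and $x^{1-1/D}$. In the last two rows, the bounds $x\delta_{\lceil x\rceil}\le\Lambda(x)\le\sqrt x+x\delta_{\lceil\sqrt x\rceil}$ show that one iteration lowers $y=\log x$ by an amount of order $y^{1/q}$ and $\log y$ respectively.

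We turn to statistical models. Let $(\pi_\theta\mid\theta\in\Theta_0)$ be probability measures on $(S,\mathcal A)$, indexed by a separable metric space, with finite and jointly measurable densities $f(s,\theta)$ relative to a σ-finite measure $\mu$. Let $X_1,X_2,\dots$ be independent with law $\pi=\pi_{\theta_0}$. Write $f_\theta=f(\cdot,\theta)$ and

$$u(s,\theta)=\log\frac{f(s,\theta)}{f(s,\theta_0)},\qquad u_n(\theta)=\frac1n\sum_{j=1}^nu(X_j,\theta),$$

with $u=0$ on the $\pi$-null set $\{f_{\theta_0}=0\}$.

We call $\{\hat\theta_n\}$ a *sequence of approximating maximums* if $\liminf u_n(\hat\theta_n)\ge0$ almost surely. This is the notion used in [6] and [8], expressed through likelihood ratios. It covers maximum likelihood estimators over any sets $\Gamma_n$ containing $\theta_0$. It also covers maximum likelihood estimators over increasing sets whose union approximates $\theta_0$ in Kullback–Leibler divergence.

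Throughout, the *control measure* $\nu$ is a σ-finite measure with $\mu\ll\nu$ such that $\Xi_0=\{f_\theta\mid\theta\in\Theta_0\}\subset L^0(\nu)$. As in [8], this space carries the F-norm

$$\|g\|_0=\inf\{\,\alpha>0\mid\nu\{|g|>\alpha\}\le\alpha\,\},$$

and $\Xi$ is the closure of $\Xi_0$. For $\xi\in\Xi$ put $\Theta(\xi,r)=\{\theta\in\Theta_0\mid\|f_\theta-\xi\|_0<r\}$. Gauges for subsets of $\Theta_0$ refer to $\rho(\theta,\theta')=\|f_\theta-f_{\theta'}\|_0\wedge\frac12$. Our basic conditions are:

(1.3) If $f_{\theta_n}\to f_{\theta_0}$ $\mu$-a.e., then $\theta_n\to\theta_0$.

(1.4) The set $\Xi_0$ is conditionally compact in $L^0(\nu)$.

(1.5) There is a $\pi$-integrable $W:S\to[0,\infty]$ with $u(s,\theta)\le W(s)$ for all $s$ and $\theta$.

The model is *upper semicontinuous at* $\xi\in\Xi$ if:

(1.6) There are measurable functions $\bar f_r\ge\sup_{\theta\in\Theta(\xi,r)}f_\theta$ with $\bar f_r\to\xi$ in $\pi$-measure as $r\downarrow0$.

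When $\nu$ and $\mu$ are equivalent, the six hypotheses of Peskir's theorem [8, Theorem 3] imply (1.3)–(1.5), together with (1.6) at every $\xi$. Here (1.5) follows from his conditions (1), (3) and (6) by a finite covering. His conclusion is that all sequences of approximating maximums converge to $\theta_0$. The oscillation condition (1.6) is the price paid in [8] for working with convergence in measure. It depends on the chosen versions of the densities, and it does not follow from compactness. Our aim is to determine how much of the conclusion remains without it.

Semicontinuity has been a standard hypothesis since Wald [12], and it is retained in the recent extension by Reverbel and Segers [10]. More general criteria use expected suprema of the log-likelihood (Perlman [7], Hoffmann-Jørgensen [6]), one-sided brackets (Dudley [5]), or shattering of random samples (Talagrand [11]). All of these require information on the joint pointwise behaviour of the densities.

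Two kinds of results avoid such information. First, the Hellinger affinity bound and a union bound give consistency on sets of $M_n$ points when $\log M_n=o(n)$. This argument underlies minimum complexity and sieve estimation, see [1] and [13]. Second, a bounded countable family with a summable gauge in $L^1(\pi)$ obeys the uniform law of large numbers. This is the $L^1$ form of the entropy conditions studied by Pisier [9]. Covering number conditions of this kind for countable families of sets, and their limitations, are treated by Blanchard, Cohen and Kontorovich [2].

Theorem 3 below applies to every gauge under the condition $\Lambda^*(M_n)=o(n)$. This is required only near points where (1.6) fails, so Peskir's theorem for $\nu$ equivalent to $\mu$ is a special case. By (1.2), compactness alone permits $M_n=C^n$ for every constant $C$. For polynomial gauges it permits $M_n=\exp(e^{o(n)})$. Section 3 proves that the condition is exact for each gauge. This exactness concerns the class of all models with that gauge; an individual model may be consistent on larger sets.

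The main idea is to join $M$ sets by a spanning tree of length at most $\Lambda(M)$. A random observation then crosses at most $\Lambda(M)$ edges on average. Only the endpoints of those edges need to be retained, and the argument can be repeated on them. The construction of a short tree from close pairs is familiar from Chazelle and Welzl [4]. We combine its iteration with ordinary chaining.

## 2. Consistency theorem

Two lemmas precede the main result. The first bounds the probability that one set from a family contains several random points.

**Lemma 1.**

*Let $Y_1,Y_2,\dots$ be independent with law $\lambda$, and let $(C_t\mid t\in F)$ be a finite family of measurable sets with $\lambda(C_t)\le r$. Suppose that $\delta$ is a gauge, for the distance $\lambda(C\triangle C')$, for this family with the empty set adjoined as a further member. Then for $0\le i\le m$,*

$$p_m(F):=P\{\,Y_1,\dots,Y_m\in C_t\text{ for some }t\in F\,\}\le m^i\,\Lambda^i(|F|)\,r^{m-i}.\tag{2.1}$$

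**Proof.** We use induction on $i$, with the convention $0^0=1$. For $i=0$ this is the union bound. Let $1\le i\le m$, and call the adjoined empty set the root.

Delete the members of $F$ one at a time, as follows. When $j$ of them remain, there are two among these and the root at distance at most $\delta_j$. Delete one of the two that is not the root, say $t$, and call the other its parent $t'$. Following parents always leads to the root. Put

$$F(y)=\{\,t\in F\mid y\in C_t\setminus C_{t'}\,\}.$$

Then $E|F(Y_1)|\le\delta_1+\dots+\delta_{|F|}=\Lambda(|F|)$.

Suppose that some member contains $Y_1,\dots,Y_m$. Moving towards the root, we find a member $t$ that contains all these points while its parent misses one of them, say $Y_l$. Thus $t\in F(Y_l)$, and $C_t$ contains the other $m-1$ points, which are independent of $Y_l$. The induction hypothesis applies to every subfamily $F(y)$ and gives

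$$p_m(F)\le m\,E\,p_{m-1}(F(Y_1))\le m^i\,r^{m-i}\,E\,\Lambda^{i-1}(|F(Y_1)|).$$

Since $\Lambda^{i-1}$ is increasing and concave, Jensen's inequality yields (2.1). □

We shall use two standard inequalities, see [3]. The expected maximum of $N$ centred averages, each of $n$ independent $[0,1]$-valued variables, is at most $\sqrt{\log N/(2n)}$. If a function $Z$ of $n$ independent variables changes by at most $1/(2n)$ when one variable is changed, then $P\{Z\ge EZ+t\}\le e^{-8nt^2}$ for $t>0$.

**Lemma 2.**

*Let $(w_t\mid t\in F)$ be a non-empty countable family of measurable functions from $S$ into $[0,1/2]$, with gauge $\delta$ in $L^1(\pi)$. Put*

$$Z_n(F)=\sup_{t\in F}\Big(\frac1n\sum_{j=1}^nw_t(X_j)-\int w_t\,d\pi\Big).$$

*Let $n\ge3$, $0<r\le1/8$, $N(r)=\min\{j\mid\delta_j\le r\}$ and $K=\lceil\log_2\log n\rceil$. Then*

$$EZ_n(F)\le2\sqrt r+\sqrt{\frac{\log N(r)}{2n}}+\frac{13\Lambda^*(|F|)+8K+14}{n}.\tag{2.2}$$

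*Consequently, for each $\varepsilon>0$ there are $\eta>0$ and $n_0$, depending only on $\varepsilon$ and $\delta$, such that*

$$P\{Z_n(F)\ge\varepsilon\}\le e^{-2n\varepsilon^2}\quad\text{whenever } n\ge n_0\text{ and }\Lambda^*(|F|)\le\eta n.\tag{2.3}$$

**Proof.** By monotone convergence we may assume that $F$ is finite. Put $M=|F|$ and $L=\Lambda^*(M)$.

Let $\lambda$ be the product of $\pi$ and Lebesgue measure on $[0,1]$, and let $A_t=\{(s,v)\mid v<w_t(s)\}$. Then $\lambda(A_t\triangle A_{t'})=\int|w_t-w_{t'}|\,d\pi$. Adjoin independent uniform coordinates to the $X_j$, and let $\lambda_n$ be the empirical measure of the resulting sample. By conditional Jensen's inequality it suffices to bound $E\max_t(\lambda_n-\lambda)(A_t)$.

Put $r_k=r^{2^k}$ and $\ell_k=\log(1/r_k)$. Then $\ell_0\ge2$ and $r_K\le n^{-2}$. Choose $F_0\subset\dots\subset F_K\subset F$, where $F_k$ is a maximal set with mutual distances greater than $r_k$. Write $N_k=|F_k|$, so that $N_0\le N(r)$.

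*Sizes of the nets.* Put $y_{-1}=1$ and $y_k=\max(N_k-1,1)$, so that $N_k\le2y_k$. Let $x_i=\Lambda^i(M)$, and let $a_k$ be the number of indices $i$ with $y_{k-1}<x_i\le y_k$. Then $\sum_ka_k\le L$. We claim that

$$y_k\le r_k^{-L}\qquad\text{and}\qquad y_k\le y_{k-1}\,r_k^{-(a_k+1)}.\tag{2.4}$$

Both inequalities are trivial if $y_k=1$. Otherwise $\delta_{y_k}>r_k$, and hence $\Lambda(x)\ge r_kx$ for $0\le x\le y_k$. The first inequality follows from $1\ge\Lambda^L(y_k)\ge r_k^Ly_k$.

For the second, let $i$ be the first index with $x_i\le y_k$. Since $y_k<M$, we have $i\ge1$ and $x_i\ge\Lambda(y_k)\ge r_ky_k$. Therefore $y_{k-1}\ge x_{i+a_k}\ge r_k^{a_k+1}y_k$, as claimed.

It follows that $\log y_k\le\sum_{j\le k}(a_j+1)\ell_j$. Since $\ell_j/\ell_k=2^{j-k}$, we obtain

$$\sum_{k=1}^K\frac{\log N_k}{\ell_k}\le2(L+K+1)+\frac{\log2}{\ell_0}\le2(L+K)+3.\tag{2.5}$$

*The coarse scales.* Map each point of $F$ to a nearest point of $F_K$, and each point of $F_k$ to a nearest point of $F_{k-1}$. This assigns to $t$ a chain $t_K,\dots,t_0$, and

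$$(\lambda_n-\lambda)(A_t)\le(\lambda_n-\lambda)(A_{t_0})+\sum_{k=0}^Kr_k+\sum_{k=1}^K\lambda_n(A_{t_k}\setminus A_{t_{k-1}})+\lambda_n(A_t\setminus A_{t_K}).\tag{2.6}$$

The expected maximum of the first term is at most $\sqrt{\log N(r)/(2n)}$.

At level $k$ there are at most $N_k$ sets $D=A_{t_k}\setminus A_{t_{k-1}}$, each of measure at most $r_{k-1}$. With $\tau=\ell_k/4\ge1$ we have

$$E\exp(\tau n\lambda_n(D))\le\exp(nr_{k-1}e^\tau)=\exp(n\sqrt{r_{k-1}}).$$

Jensen's inequality therefore gives

$$E\max_Dn\lambda_n(D)\le\frac{4\log N_k}{\ell_k}+n\sqrt{r_{k-1}}.$$

Moreover $\sum_{k\ge0}(r_k+\sqrt{r_k})\le\sqrt r+16r/7\le2\sqrt r$. By (2.5), the two sums in (2.6) together contribute at most $2\sqrt r+(8L+8K+12)/n$.

*The finest scale.* Let $V=\max_tn\lambda_n(A_t\setminus A_{t_K})$ and $m=5L+1$. If $m>n$, then $V\le5L$. Suppose that $m\le n$.

Fix $z\in F_K$. The sets $A_t\setminus A_z$ with $t_K=z$ and $t\ne z$ satisfy the hypotheses of Lemma 1 with $r_K$ in place of $r$. Indeed, removing $A_z$ does not increase distances, and the empty set corresponds to $t=z$. Apply (2.1) with $i=L$, and sum over $z$ and over all choices of $m$ observations. Using (2.4), we find

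$$P\{V\ge m\}\le2r_K^{-L}\cdot n^m\cdot n^Lr_K^{m-L}=2n^{6L+1}r_K^{3L+1}\le\frac2n.$$

Thus $EV\le5L+2$ in either case, and (2.2) follows.

Finally, choose $r$, and then $\eta$ and $n_0$, so that the right side of (2.2) is at most $\varepsilon/2$ in the range given in (2.3). The bounded differences inequality then proves (2.3). □

**Theorem 3.**

*In the setting of Section 1, suppose that (1.3)–(1.5) hold, and let $\Gamma_n\subset\Theta_0$ be non-random sets. Suppose that every $\xi\in\Xi$ satisfies at least one of the following conditions:*

(i) *The model is upper semicontinuous at $\xi$.*

(ii) *For some $r>0$ the sets $\Gamma_n\cap\Theta(\xi,r)$ are countable, and for some gauge for $\Theta(\xi,r)$ we have $\Lambda^*(|\Gamma_n\cap\Theta(\xi,r)|)=o(n)$.*

*Then for every open neighbourhood $U$ of $\theta_0$ there is $c>0$ such that*

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Gamma_n\setminus U}u_n(\theta)\le-c\quad P\text{-a.s.}\tag{2.7}$$

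*Hence every sequence of approximating maximums that eventually lies in $\Gamma_n$ converges $P$-a.s. to $\theta_0$. In particular, no semicontinuity is needed if the $\Gamma_n$ are countable and $\Lambda^*(|\Gamma_n|)=o(n)$ for a gauge for $\Theta_0$.*

**Proof.** Let $\Xi_U$ be the closure of $\{f_\theta\mid\theta\notin U\}$, which is compact. Fix $\xi\in\Xi_U$. It is the limit, $\nu$-a.e. and hence $\mu$-a.e., of a sequence of densities with parameters outside $U$. Fatou's lemma gives $\int\xi\,d\mu\le1$, and (1.3) gives $\mu\{\xi\ne f_{\theta_0}\}>0$.

Put $u_\xi=\log(\xi/f_{\theta_0})$, so that $u_\xi\le W$ $\pi$-a.e. The inequality $\log x\le x-1$ gives $\int u_\xi\,d\pi\le0$. Equality would force $\xi=f_{\theta_0}$ a.e. on $\{f_{\theta_0}>0\}$, and then $\xi=0$ a.e. elsewhere, which is excluded. By monotone convergence there are $a,c>0$ with

$$\int(u_\xi\vee(-a))\,d\pi<-5c.\tag{2.8}$$

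We shall find $r>0$ such that almost surely, for all large $n$,

$$u_n(\theta)\le-c\quad\text{for all }\theta\in\Gamma_n\cap\Theta(\xi,r).\tag{2.9}$$

Suppose first that (i) holds. The functions $g_r=(\log(\bar f_r/f_{\theta_0})\wedge W)\vee(-a)$ converge to $u_\xi\vee(-a)$ in $\pi$-measure, and $|g_r|\le W+a$. So $\int g_r\,d\pi<-c$ for some $r$. On $\{f_{\theta_0}>0\}$ we have $u(\cdot,\theta)\le g_r$ for all $\theta\in\Theta(\xi,r)$. The strong law of large numbers gives (2.9).

To treat (ii), choose $b\ge1$ so large that the set

$$S_0=\{\,W\le b,\ f_{\theta_0}\ge1/b,\ d\pi/d\nu\le b\,\}$$

satisfies $\int_{S\setminus S_0}(W+a)\,d\pi\le c$. Put $v_\theta=(u(\cdot,\theta)+a)^+1_{S_0}$, and define $v_\xi$ in the same way from $u_\xi$. Then $0\le v_\theta\le a+b$ and

$$u(\cdot,\theta)\le v_\theta-a+(W+a)1_{S\setminus S_0}.$$

For $s\in S_0$, the map $x\mapsto(\log(x/f_{\theta_0}(s))+a)^+$ has Lipschitz constant at most $be^a$. If $\|f_\theta-f_{\theta'}\|_0<\alpha$, then splitting according to whether $|f_\theta-f_{\theta'}|\le\alpha$ gives

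$$\int|v_\theta-v_{\theta'}|\,d\pi\le be^a\alpha+(a+b)b\alpha.$$

Let $R=be^a+2(a+b)b$ and $w_\theta=v_\theta/R$. These functions take values in $[0,1/2]$ and satisfy $\int|w_\theta-w_{\theta'}|\,d\pi\le\rho(\theta,\theta')$. Thus a gauge for a set of parameters is also a gauge for the corresponding functions $w_\theta$ in $L^1(\pi)$.

The same estimate holds with $\xi$ in place of $f_{\theta'}$. If $r\le c/R$, then (2.8) gives $\int v_\theta\,d\pi-a\le-4c$ for $\theta\in\Theta(\xi,r)$. Consequently, for every non-empty countable $F\subset\Theta(\xi,r)$,

$$\sup_{\theta\in F}u_n(\theta)\le-4c+R\,Z_n(F)+T_n,\qquad T_n=\frac1n\sum_{j=1}^n\big((W+a)1_{S\setminus S_0}\big)(X_j).\tag{2.10}$$

Almost surely $T_n\le2c$ for all large $n$. Condition (ii) persists when $r$ is decreased, so we may take $F=\Gamma_n\cap\Theta(\xi,r)$ whenever this set is non-empty. By (2.3) with $\varepsilon=c/R$ and the Borel–Cantelli lemma, (2.9) follows.

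Finitely many of the balls so obtained cover $\Xi_U$. Taking the least of their constants $c$ proves (2.7). Applying (2.7) to a countable base of neighbourhoods of $\theta_0$ proves the convergence. □

The estimates are uniform in the choice of the grid. They therefore also give information about the likelihood on the whole parameter set.

**Corollary 4.**

*Suppose that (1.3)–(1.5) hold, and fix a gauge for $\Theta_0$. For every open neighbourhood $U$ of $\theta_0$ there are $c,\eta>0$ with the following property. If $Q$ is a Borel probability measure on $\Theta_0$, and $M_n$ are positive integers with $\Lambda^*(M_n)\le\eta n$ for large $n$, then almost surely*

$$Q\{\,\theta\notin U\mid u_n(\theta)>-c\,\}\le1/M_n\quad\text{for all large }n.$$

**Proof.** The derivation of (2.10) used neither (i) nor (ii). Cover $\Xi_U$ by $N$ balls on which it holds, with corresponding $c_i$, $R_i$ and $T_{n,i}$. Put $c=\min c_i$ and $\varepsilon=\min c_i/R_i$, and take $\eta$ from Lemma 2. Let $B_n$ be the random set in the statement. The events $\Omega_n=\{T_{n,i}\le2c_i\text{ for all }i\}$ almost surely occur for all large $n$.

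By (2.3) and (2.10), for large $n$ every set $F$ with at most $M_n$ points satisfies

$$P(\Omega_n\cap\{F\cap B_n\ne\emptyset\})\le Ne^{-2n\varepsilon^2}.$$

Let $F$ consist of $M_n$ independent draws from $Q$, independent of the observations. If $Q(B_n)>1/M_n$, then $F$ meets $B_n$ with conditional probability at least $1-e^{-1}>1/2$. Fubini's theorem gives

$$P(\Omega_n\cap\{Q(B_n)>1/M_n\})\le2Ne^{-2n\varepsilon^2},$$

and the Borel–Cantelli lemma applies. □

Theorem 3 also reduces the penalty needed for estimation on a countable list. Assume (1.3)–(1.5), fix a gauge for $\Theta_0$, and let $\vartheta_1,\vartheta_2,\dots\in\Theta_0$ satisfy $\sup_j\int u(s,\vartheta_j)\,\pi(ds)=0$. Let $p(j)\ge0$ be finite with $p(j)/\Lambda^*(j)\to\infty$, and let $j_n$ maximize $nu_n(\vartheta_j)-p(j)$.

Comparison with each fixed $j$ shows that the $\vartheta_{j_n}$ are approximating maximums, and that eventually $p(j_n)\le n(1+\int W\,d\pi)$. The largest index $M_n$ satisfying this bound has $\Lambda^*(M_n)=o(n)$. Hence $\vartheta_{j_n}\to\theta_0$ almost surely. For polynomial gauges, any penalty growing faster than $\log\log j$ will do. The summability condition in [1], which does not need (1.4) or (1.5), requires an increasing penalty to have order at least $\log j$.

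## 3. Optimality

We first construct sets that cover as many points as the index $\Lambda^*$ allows, up to a constant factor. In this section $\lambda$ is Lebesgue measure on $[0,1]$.

**Lemma 5.**

*Let $\delta$ be a gauge with $\sum\delta_j=\infty$. There are Borel sets $A_1,A_2,\dots\subset[0,1]$ of measure at most $1/13$, and a constant $C$, such that:*

(a) *For $j\ge2$, among any $j$ of these sets there are two with $\lambda(A\triangle A')\le12\delta_j$.*

(b) *For $M\ge1$, every set of at most $\Lambda^*(M)/5-C$ points of $[0,1]$ is contained in one of $A_1,\dots,A_M$.*

**Proof.** We build the list in rounds. Each index $v>1$ will have a parent $v'<v$ with $A_{v'}\subset A_v$ and $\lambda(A_v\setminus A_{v'})\le\delta_v$. Empty sets in the list are given the parent $1$. Say that a list *covers $m$ points* if every set of at most $m$ points lies in one of its members. Choose $J_0$ with $\delta_{J_0}\le1/52$, and start with $A_1=\dots=A_{J_0}=\emptyset$ and $m=0$.

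Suppose that a round starts with a list of length $J$ which covers $m$ points. Put

$$p=\delta_J,\qquad q=13/p,\qquad J'=\max\{\,v\mid\delta_v>p/2\,\},$$

and let $s\ge0$ be the largest integer with $Jq^s\le J'$.

For $t=1,\dots,s$ in turn, divide $[0,1]$ into $\lceil2t/p\rceil$ equal intervals. The unions $D$ of $t$ such intervals have measure at most $p/2$. There are at most $(e\lceil2t/p\rceil/t)^t\le(12/p)^t$ of them. Append all the sets $A_i\cup D$ with $i\le J$, giving each the parent $i$. After step $t$ the list covers $m+t$ points, and its length is at most $J\sum_{l=0}^t(12/p)^l\le Jq^t$. After step $s$, fill the list with empty sets up to length $J'$.

Next let $J''$ be the least integer with $\Lambda(J'')\ge2J'$. Then $\sum_{J'<v\le J''}\delta_v\ge3J'/2$. Since $\delta_v\le1/2$, these indices can be divided into $J'$ blocks, in each of which the $\delta_v$ sum to at least one. For the $i$-th block, cover $[0,1]$ by intervals $I_v$ of length at most $\delta_v$, and put $A_v=A_i\cup I_v$ with parent $i$. This ends the round. The list now has length $J''$ and covers $m+s+1$ points.

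To prove (a), note that a chain of parents contains at most two indices from each round. The next round has $\delta_{J''}\le p/2$ in place of $p$. Hence $\lambda(A_v)\le4\delta_{J_0}\le1/13$.

Now let $j\ge2$, and follow the chain starting at $v$ until the first index $i<j$. The round containing $j$, if any, contributes at most $2\delta_j$ to $\lambda(A_v\setminus A_i)$. All later rounds together contribute at most $4\delta_j$. Among any $j$ indices, two lead to the same $i$, and (a) follows.

To prove (b), observe that in a given round $\Lambda(x)\le J/2+px\le\max(J,2px)$. Since $4p^2\le1/q$, we have $\Lambda^2(x)\le\max(J,x/q)$. Thus

$$\Lambda^*(x)\le\Lambda^*(J)+2(t+1)\quad\text{for }x\le Jq^{t+1}.\tag{3.1}$$

Also $\Lambda(J'')\le2J'+1/2$, so $\Lambda^3(J'')\le J'<Jq^{s+1}$. Therefore

$$\Lambda^*(J'')\le\Lambda^*(J)+5(s+1).\tag{3.2}$$

By induction, $\Lambda^*(J)\le\Lambda^*(J_0)+5m$ at the start of every round.

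If $J\le M<J''$, let $t\le s$ be the largest integer with $Jq^t\le M$. The first $M$ sets cover $m+t$ points. By (3.1) if $t<s$, and by (3.2) if $t=s$,

$$\Lambda^*(M)\le\Lambda^*(J_0)+5(m+t+1).$$

This proves (b) with $C=1+\Lambda^*(J_0)/5$, the assertion being empty for $M<J_0$. □

**Theorem 6.**

*Let $\delta$ be any gauge, and let $M_n$ be positive integers. The following statements are equivalent:*

(i) *$\Lambda^*(M_n)=o(n)$.*

(ii) *For every model that satisfies (1.3)–(1.5) and has gauge $\delta$, and for all non-random sets $\Gamma_n$ with $|\Gamma_n|\le M_n$, every sequence of approximating maximums with values in $\Gamma_n$ converges $P$-a.s. to $\theta_0$.*

*If (i) fails, then (ii) fails even for exact maximum likelihood estimators over sets $\Gamma_n$ containing $\theta_0$, in a countable model with $\nu=\mu=\pi$ and $1/3\le f\le3$.*

**Proof.** Theorem 3 shows that (i) implies (ii). Suppose that $\Lambda^*(M_n)\ge\gamma n$ for some $\gamma>0$ and infinitely many $n$. Then $\sum\delta_j=\infty$, so Lemma 5 applies. Put

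$$\kappa=\min(1/36,\ \delta_1/3,\ \gamma/5),\qquad a=\kappa/10,\qquad B_v=\kappa A_v\subset[0,\kappa].$$

Let $\mu=\nu$ be the uniform probability measure on $S=\{-1,1\}\times[0,1]$. Take $\Theta_0=\{0,1,2,\dots\}$ with the discrete metric, $\theta_0=0$, $f_0=1$, and

$$f_v(\sigma,x)=(1+a\sigma)\,\frac{1+1_{B_v}(x)}{1+\lambda(B_v)}\qquad(v\ge1).$$

These densities lie between $1/3$ and $3$, so (1.5) holds. For $v\ge1$ we have $f_v(1,x)/f_v(-1,x)=(1+a)/(1-a)$, which gives (1.3).

We check the gauge. For $x\notin B_v\triangle B_{v'}$ we have $|f_v-f_{v'}|\le3\lambda(B_v\triangle B_{v'})$. Hence

$$\|f_v-f_{v'}\|_0\le3\kappa\,\lambda(A_v\triangle A_{v'}).$$

Among any $j+1$ parameters at least $j$ are non-zero. For $j\ge2$, Lemma 5(a) therefore gives two at distance at most $36\kappa\delta_j\le\delta_j$. Moreover $\|f_v-1\|_0\le a+\kappa$, so the diameter is at most $\delta_1$. Thus $\delta$ is a gauge for $\Theta_0$, and (1.4) holds because $L^0(\nu)$ is complete.

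Let $\Gamma_n=\{0,\dots,M_n-1\}$. For $M\ge2$ we have $\Lambda(M)\le M-1$, and so $\Lambda^*(M-1)\ge\Lambda^*(M)-1$. Almost surely, for all large $n$, at least $\lceil\kappa n/2\rceil$ observations have their second coordinate in $[0,\kappa]$. If in addition $\Lambda^*(M_n)\ge\gamma n$, Lemma 5(b) supplies $v\in\Gamma_n\setminus\{0\}$ such that $B_v$ contains $\lceil\kappa n/2\rceil$ of these coordinates. For this $v$,

$$u_n(v)\ge\frac\kappa2\log2-\frac\kappa{13}-2a>0=u_n(0).$$

Hence, almost surely, every maximum likelihood estimator over $\Gamma_n$ differs from $0$ infinitely often. □

We finish with Euclidean parameters. Let $\Gamma(b)=2^{-b}\mathbf Z^d\cap[0,1]^d$ be the set of parameters with $b$ binary digits in each coordinate, and let $|\cdot|$ denote the maximum norm.

**Theorem 7.**

*Let $\Theta_0=[0,1]^d$, let $0<\alpha\le1$, and let $b_n$ be positive integers. Consider models that satisfy (1.5), have $\pi_\theta\ne\pi$ for $\theta\ne\theta_0$, and for some constant $C$ satisfy*

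$$\int|f_\theta-f_{\theta'}|\,d\mu\le C|\theta-\theta'|^\alpha\quad\text{for all }\theta,\theta'.\tag{3.3}$$

(a) *If $\log b_n=o(n)$, then in every such model all sequences of approximating maximums with values in $\Gamma(b_n)$ converge $P$-a.s. to $\theta_0$.*

(b) *In every such model, and for every open neighbourhood $U$ of $\theta_0$, there are $c,\eta>0$ such that almost surely the set $\{\theta\notin U\mid u_n(\theta)>-c\}$ has volume at most $\exp(-e^{\eta n})$ for all large $n$.*

(c) *If $d>\alpha$ and $\log b_n\ne o(n)$, then there is such a model, with $\theta_0=0$ and $1/3\le f\le3$, in which no sequence of maximum likelihood estimators over $\Gamma(b_n)$ converges to $\theta_0$.*

**Proof.** Take $\nu=\mu$. Compactness of the cube, (3.3) and identifiability imply (1.3) and (1.4). Markov's inequality gives $\|g\|_0\le(\int|g|\,d\mu)^{1/2}$. Among any $j+1$ points of the cube, two are within $2j^{-1/d}$. So there is a gauge with $\delta_j\asymp j^{-\alpha/(2d)}$, for which $\Lambda^*(M)=O(\log\log M)$.

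Since $|\Gamma(b)|=(2^b+1)^d$, statement (a) follows from Theorem 3. Statement (b) follows from Corollary 4 with $Q$ equal to Lebesgue measure and $M_n=\lceil\exp(e^{\eta n})\rceil$, for a sufficiently small $\eta$.

For (c), fix an integer $q\ge3$ with $q>d/(d-\alpha)$, and put

$$\varepsilon_k=2^{-q^k},\qquad R_k=\Big(\frac{\varepsilon_{k-1}}{2\varepsilon_k}\Big)^d.$$

Then $\log_2(R_k\varepsilon_k^\alpha)=(d-\alpha-d/q)q^k-d$, so

$$\sum_kR_k^{-1}\varepsilon_k^{-\alpha}<\infty.\tag{3.4}$$

Choose $0<\kappa<1$ such that $b_n\ge q^{2\kappa n}$ infinitely often. Put $a=\kappa/10$, and choose $k_0\ge1$ with $\sum_{k>k_0}R_k^{-1}\le a$.

By the *core* of a cube we mean the concentric cube with half its side. Start at level $k_0$ with the single cube $G_0=[1-\varepsilon_{k_0},1]^d$. For $k>k_0$, divide the core of each cube of level $k-1$ into $R_k$ dyadic cubes of side $\varepsilon_k$. These are the cubes of level $k$. Within each core, match these cubes $G$ bijectively with the $R_k$ equal intervals $I_G$ of a partition of $[0,1]$.

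For a cube $G$ of level $k$, let $\varphi_G:[0,1]^d\to[0,1]$ equal one on its core, vanish outside its interior, and have Lipschitz constant $4/\varepsilon_k$. Define

$$w_{k,\theta}=\sum_{G\text{ of level }k}\varphi_G(\theta)1_{I_G},\qquad w_\theta=\sup_{k>k_0}w_{k,\theta}.$$

At most one term of each sum is non-zero. Hence $0\le w_\theta\le1$ and $\int w_\theta\,d\lambda\le a$, and

$$\int|w_{k,\theta}-w_{k,\theta'}|\,d\lambda\le\frac2{R_k}\min\Big(1,\frac{4|\theta-\theta'|}{\varepsilon_k}\Big)\le\frac{8|\theta-\theta'|^\alpha}{R_k\varepsilon_k^\alpha}.$$

By (3.4), the map $\theta\mapsto w_\theta$ is Hölder continuous of order $\alpha$ in $L^1(\lambda)$.

On $S=\{-1,1\}^d\times[0,1]$ with the uniform probability measure, put

$$f_\theta(\sigma,x)=\Big(1+\frac ad\langle\sigma,\theta\rangle\Big)\frac{1+w_\theta(x)}{1+\int w_\theta\,d\lambda}.$$

These densities lie between $1/3$ and $3$ and satisfy (3.3). The law of $\sigma$ determines $\theta$. Since $w_\theta=0$ for $\theta\notin G_0$, we have $f_0=1$, and $u_n(\theta)\le a$ for all $\theta\notin G_0$.

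Let $m=\lceil\kappa n\rceil$, and let $x_1,\dots,x_m$ be the last coordinates of the first $m$ observations. Choose successively a cube $G_i$ of level $k_0+i$ in the core of $G_{i-1}$ with $x_i\in I_{G_i}$. Every $\theta$ in the core of $G_m$ has $w_\theta(x_i)=1$ for $i\le m$, and so

$$u_n(\theta)\ge\kappa\log2-3a>a.\tag{3.5}$$

The centre of $G_m$ belongs to $\Gamma(q^{k_0+m}+1)$, which is contained in $\Gamma(b_n)$ for infinitely many $n$. For those $n$, every maximum likelihood estimator over $\Gamma(b_n)$ lies in $G_0$, whatever the sample. This proves (c). □

In the last construction the core of $G_m$ has volume $\exp(-e^{O(n)})$, and (3.5) holds throughout it for every $n$. Thus, when $d>\alpha$, the doubly exponential bound in (b) cannot be improved except in the value of $\eta$.
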